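\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ee}{{\bf e}}
\newcommand{\vv}{{\bf v}}
\newcommand{\uu}{{\bf u}}
\newcommand{\cc}{{\bf c}}
\newcommand{\zz}{{\bf 0}}
\newcommand{\TT}{{\mathcal T}}

\title{Strategy iteration can need quadratically many evaluations\\ in the horizon, in whatever order the two players improve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Hansen, Miltersen and Zwick showed that \emph{strategy iteration} for discounted 2-player turn-based stochastic games obeys the same iteration bound as Howard's \emph{policy iteration} for Markov decision processes (MDPs). The sharpest known form of this bound is $O(mH\log H)$, where $m$ is the number of actions, $\gamma$ is the discount factor and $H=1/(1-\gamma)$. An iteration on an MDP solves one linear system, while an iteration on a game solves a whole MDP. We show that the bound does not extend to games when linear systems are counted, however the improvements of the two players are interleaved. A \emph{greedy step} evaluates the current pair of strategies exactly and lets one player, or both, switch greedily at all of their states. For every sufficiently large $H$ and every $m\ge CH^8$, where $C$ is an absolute constant, we construct a game with at most $m$ actions, and an initial pair of strategies, from which \emph{every} sequence of greedy steps needs $\Omega(mH^2)$ steps to reach an optimal pair. This is tight up to a factor of $\log^2 H$: a fixed periodic sequence solves every game in $O(mH^2\log^2 H)$ steps.
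\end{abstract}

\section{Introduction}

\emph{2-Player Turn-Based Stochastic Games} (2TBSGs) are the perfect information case of the stochastic games of Shapley \cite{Shapley53}. \emph{Markov Decision Processes} (MDPs) are the case in which only one player has choices to make. We consider games with $m$ actions and a discount factor $0<\gamma<1$, and we call $H=1/(1-\gamma)$ the \emph{horizon}. (In asymptotic bounds we assume that $H\ge2$.)

Howard's \cite{Howard60} \emph{policy iteration} algorithm solves an MDP by repeating a single operation. It evaluates the current policy, by solving a linear system, and then switches every state to its best action with respect to the values found. Ye \cite{Ye11} proved that this algorithm is strongly polynomial when $\gamma$ is fixed. Hansen, Miltersen and Zwick \cite{HMZ13} improved his bound and extended it to the \emph{strategy iteration} algorithm for 2TBSGs \cite{HoKa66,RCN73}. Scherrer \cite{Scherrer16}, for MDPs, and Akian and Gaubert \cite{AkGa13}, for games, later sharpened the bound to $O(mH\log H)$ iterations.

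Judging by these bounds, the second player comes for free. The iterations being counted, however, are not the same. Before each improvement of player~1, strategy iteration computes an optimal counter strategy for player~2. Hansen, Miltersen and Zwick point out that this can be done by an inner run of the same algorithm. The resulting nested algorithm consists entirely of \emph{greedy steps}, in which the current pair of strategies is evaluated and a player switches greedily. Composing the two bounds gives $O((mH\log H)^2)$ such steps.

There are many other ways of ordering greedy steps. The players may alternate, or switch simultaneously, as in the algorithm of Pollatschek and Avi-Itzhak \cite{PoAv69}. The inner loop may be stopped early by an adaptive test, and the players may exchange roles during the run. Van der Wal \cite{vdWal78} and Condon \cite{Condon93} showed that some natural orders can cycle. Badger, Huang and Petrik \cite{BHP26} describe the long search for variants that are both fast and convergent. Examples that defeat particular orders leave open whether \emph{some} order, perhaps depending on the game, attains the $O(mH\log H)$ bound that holds for MDPs.

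We show that none does. For all sufficiently large $H$ and all $m\ge CH^8$ we construct a single game, with a single initial pair of strategies, on which every sequence of greedy steps needs $\Omega(mH^2)$ steps to reach an optimal pair (Theorem~\ref{T-main}). The sequence may be chosen with full knowledge of the game and its solution, and ties may be broken arbitrarily. In this range of parameters, the second player thus costs a factor of $\Omega(H/\log H)$ in the worst case.

The analysis in \cite{HMZ13} rests on the fact that strategy iteration converges at least as fast as value iteration. This, too, fails when greedy steps are counted. For all large $H$ there is a game with $O(H^4)$ actions, and an initial pair, from which every sequence of greedy steps needs $\Omega(H^2)$ steps to reduce the error by a factor of more than $30$ (Theorem~\ref{T-approx}). Value iteration does this in $O(H)$ steps.

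Both lower bounds are tight up to a factor of $\log^2H$. If the inner loop is cut off after $\Theta(H\log H)$ steps, every game is solved exactly in $O(mH^2\log^2H)$ steps (Theorem~\ref{T-upper}). Inexact counter strategies are a familiar idea (see, e.g., van der Wal \cite{vdWal78} and Ho, Petrik and Wiesemann \cite{HPW21}), and this upper bound simply combines them with the action elimination argument of \cite{Ye11,HMZ13}. The cutoff matters. With exact counter strategies, $\Omega(m^2)$ steps may be needed for every fixed $\gamma$ (Proposition~\ref{P-exact}).

Earlier lower bounds show that the linear dependence on $m$ is necessary for Howard's algorithm (Hansen \cite{Hansen12}; see \cite{Scherrer16}), and that exponentially many iterations may be needed when $\gamma$ is part of the input or the problem is not discounted (Friedmann \cite{Friedmann09}, Fearnley \cite{Fearnley10}, Hollanders, Delvenne and Jungers \cite{HDJ12}, Zhong and Ye \cite{ZhYe26}). They count iterations of Howard's algorithm or outer iterations of strategy iteration, so they cannot exceed $O(mH\log H)$.

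Our construction passes an error back and forth between the two players. The error can be destroyed by letting one player run for $\Omega(H)$ steps, but only if this run starts at the moment of a handover. We use many independent copies with random delays, so that each long run destroys only an $O(1/H)$ fraction of them. We then show how this large device can be used again and again, at the price of a constant number of new actions per use. Two ingredients are adapted from Friedmann \cite{Friedmann09}: cycles that one player closes and the other must then leave, and cycles that are kept open by a stream of slightly better alternatives.

Section~\ref{S-steps} defines greedy steps, and Section~\ref{S-basic} collects some tools. Section~\ref{S-engine} builds the device and proves the lower bound for approximation. Section~\ref{S-power} shows how to drive the device using a constant number of actions. The main theorem is proved in Section~\ref{S-lower} and the upper bound in Section~\ref{S-upper}. Section~\ref{S-concl} discusses limitations and open problems.

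\section{Games, greedy steps and schedules}\label{S-steps}

A 2TBSG has a finite set of states, each owned by player~1, the minimizer, or by player~2, the maximizer. Each action $a$ is available at one state $s(a)$, and has a cost $\cc_a$ and a row vector $P_a$ of transition probabilities. Every state has at least one action. A \emph{profile} $\pi=(\sigma,\tau)$ is a pair of positional strategies, i.e., a choice of one action at every state. Its \emph{value vector} $\vv_\pi$ is the solution of $\vv=\cc_\pi+\gamma P_\pi\vv$. All norms are maximum norms, and $\ee$ is the all one vector.

The \emph{value of an action} $a$ with respect to $\vv$ is $\cc_a+\gamma P_a\vv$. An action is \emph{greedy} for $\vv$ if no action at the same state has a better value for the owner of that state. We let $(\TT\vv)_s$ be the value of a greedy action at $s$.

\begin{definition}[\bf Greedy steps, schedules, runs]
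In a \emph{greedy step} from a profile $\pi$, one player or both players \emph{move}. A player who moves chooses, at each of her states, an action that is greedy for $\vv_\pi$. Ties are broken arbitrarily. A player who does not move keeps her strategy. A \emph{run} is a sequence $\pi^0,\pi^1,\ldots$ in which \emph{step~$t$}, from $\pi^{t-1}$ to $\pi^t$, is a greedy step. Its \emph{schedule} records who moves in each step. \emph{Time~$t$} refers to the profile $\pi^t$, and $n_i(t)$ is the number of moves of player~$i$ in steps $1,\ldots,t$.
\end{definition}

Strategy iteration, with each counter strategy computed by Howard's algorithm starting from the previous one, is the run in which player~1 moves only when the strategy of player~2 is greedy.

We use the following standard facts, proofs of which can be found in \cite{HMZ13}. The operator $\TT$ is monotone and is a $\gamma$-contraction. Let $\vv^*$ be its fixed point. A profile $\pi$ is optimal if and only if $\vv_\pi=\vv^*$, and this holds if and only if all actions of $\pi$ are greedy for $\vv_\pi$. In an MDP, $t$ steps of Howard's algorithm give $\|\vv_{\pi^t}-\vv^*\|\le\gamma^t\|\vv_{\pi^0}-\vv^*\|$.

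\section{Basic results}\label{S-basic}

It is convenient to build games without normalizing the transition probabilities.

\begin{definition}[\bf Networks, gauges]
A \emph{network} has states, owners and actions as in a game, but the value of an action $a$ is an arbitrary affine form $\cc_a+M_a\vv$. The value vector of a profile $\pi$ solves $\vv=\cc_\pi+M_\pi\vv$. If $M$ is non-negative, a \emph{gauge} of \emph{rate} $\rho<1$ is a positive vector $\varphi$ with $M_a\varphi\le\rho\,\varphi_{s(a)}$ for every action~$a$.
\end{definition}

We write actions as affine forms in the names of states, and use the same symbol for a state and for its value under the current profile. A game \emph{realizes} a network if it has the same states, owners and actions, together with an absorbing state of cost~$0$, if their value vectors correspond under a fixed invertible linear map, and if at every profile the same actions are greedy in both. The two then have the same runs. The next lemma is the scaling transformation of Veinott \cite{Veinott69} and of Akian and Gaubert \cite{AkGa13}.

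\begin{lemma}\label{L-scale}
A network with a gauge $\varphi$ of rate at most $\gamma$ is realized by a 2TBSG with discount factor $\gamma$ in which state $s$ has value $\vv_s/\varphi_s$.
\end{lemma}

\begin{proof}
Let action $a$ at state $s$ have cost $\cc_a/\varphi_s$ and lead to state $j$ with probability $M_{a,j}\varphi_j/(\gamma\varphi_s)$. Send the remaining probability to the absorbing state. The values of $s$ and of all its actions are then divided by $\varphi_s$.
\end{proof}

Small \emph{negative} coefficients can also be realized.

\begin{lemma}\label{L-signed}
Suppose that $M$ has a gauge of rate $\rho<\gamma$. There is a $\beta>0$ such that, for all costs and every matrix $B$ with entries in $[-\beta,\beta]$, the network with coefficients $M+B$ is realized by a 2TBSG with discount factor~$\gamma$.
\end{lemma}

\begin{proof}
By scaling, assume that the gauge is $\ee$. Let $n$ be the number of states, let $0<\alpha<(\gamma-\rho)/n$, and put $Q=I+\alpha\ee\ee^T$. Then $Q^{-1}=I-\alpha'\ee\ee^T$, where $\alpha'=\alpha/(1+n\alpha)$. Define
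\[M'_a=(M_a+B_a+\alpha\ee^T)Q^{-1}.\]
Replacing $M+B$ by $M'$ and $\vv$ by $Q\vv$ adds the same number, $\alpha\ee^T\vv$, to the value of every state and every action. It therefore preserves value vectors and greedy actions. If $B=0$, then $M'_a=M_a+\alpha'(1-M_a\ee)\ee^T$ has strictly positive entries whose sum is strictly less than $\gamma$. The same is true for all small $B$, and Lemma~\ref{L-scale} applies to $M'$.
\end{proof}

\begin{lemma}\label{L-max}
Suppose that $M$ has a gauge $\varphi$ of rate $\rho$. Let $\psi$ be the value vector of $\pi$ when $\pi(s)$ costs~$1$ and all other actions cost~$0$. Then $\psi_s\ge1$, and $M_a\psi\le\rho\,\psi_s$ for every action $a$ at~$s$.
\end{lemma}

\begin{proof}
Clearly $\psi\ge\zz$ and $\psi_s\ge1$. Let $\alpha=\max_j\psi_j/\varphi_j$. Every action $a$ satisfies $M_a\psi\le\rho\alpha\varphi_{s(a)}$. In particular, $\psi_j\le\rho\alpha\varphi_j$ for $j\ne s$. Thus $\alpha=\psi_s/\varphi_s$, and the claim follows.
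\end{proof}

The \emph{mirror image} of a construction is obtained by exchanging the players and negating all constant terms. This negates all values. Every statement below has a mirror image, which we use freely.

\begin{definition}[\bf Chains]
Let $h$ and $b$ be affine forms and let $\theta>0$. A \emph{min-chain} of length $\ell$, with \emph{hold} $h$, \emph{release} $b$ and \emph{grade} $\theta$, consists of states $x_1,\ldots,x_\ell$ of player~1. State $x_j$ may \emph{hold}, using the action $h+(\ell-j)\theta$, or \emph{pass}, using the action $x_{j-1}$, where $x_0$ stands for $b$. A \emph{max-chain} belongs to player~2 and has hold actions $h-(\ell-j)\theta$. The state $x_\ell$ is the \emph{top}. The chain has \emph{counter} $r$ if $x_1,\ldots,x_r$ pass and the other states hold.
\end{definition}

The top has value $h$ when the counter is less than $\ell$, and value $b$ when it is $\ell$. The following lemma is immediate from a comparison of the two actions at each state.

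\begin{lemma}\label{L-chain}
Suppose that a min-chain has counter $r$ and that player~1 moves. If $b<h$, the counter becomes $\min\{r+1,\ell\}$. If $b>h+(\ell-1)\theta$, it becomes~$0$.
\end{lemma}

\section{An engine that no schedule can stop quickly}\label{S-engine}

Let $K$ be a positive multiple of $4$, and put
\[L=2K+2,\qquad N=K^2/4,\qquad \mu=10^{-6}/L.\]
We construct a network, called the \emph{engine}, that keeps a constant error for $N$ steps. All its chains have the same grade $\theta$, which is sufficiently small in terms of $K$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an error that tends to $0$ with $\theta$, for fixed $K$.

The \emph{clock} of player~1 is a min-chain $f_1,\ldots,f_{2N}$ with hold $1$, release $0$ and initial counter~$0$. Let
\[E=f_2+f_4+\cdots+f_{2N},\qquad E'=\tfrac12+f_1+f_3+\cdots+f_{2N-1}.\]
At time $t\le N$ the counter is $n_1(t)$. Hence $E-E'\approx-\frac12$ if $n_1(t)$ is even, and $E-E'\approx\frac12$ if it is odd. The clock of player~2 is the mirror image.

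\begin{definition}[\bf Cells]
A \emph{positive cell} with \emph{input} $I$ and \emph{delay} $T\in\{K+1,\ldots,2K\}$ consists of a timer and a trap.
\begin{itemize}
\item The \emph{timer} is a max-chain of length $T$ with hold $I+\frac13$ and release $w$. Its top is called $u$.
\item The \emph{trap} consists of states $z_1,\ldots,z_L$ of player~1, and $w=z_L$ is the \emph{output} of the cell. State $z_1$ may hold, using $\frac34u+\frac12+\theta E'$, or pass, using $\theta E$. The states $z_2,\ldots,z_L$ form a min-chain with hold $\frac34u+\frac14$ and release $z_1$.
\end{itemize}
The trap has counter $r$ if exactly $z_1,\ldots,z_r$ pass. The cell is \emph{lit} if its timer has counter $T$ and its trap has counter less than $L$. A \emph{negative cell} is the mirror image, and uses the clock of player~2.
\end{definition}

In a lit positive cell we have $u=w$ and $w=\frac34u+\frac14$, so $u=w=1$, whatever the input is.

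A \emph{relay} is a sequence of cells $0,1,\ldots,K$ of alternating signs. Cell~$0$ has input $0$, and the input of cell $g\ge1$ is the output of cell $g-1$. Initially, cell~$0$ is lit with trap counter $0$, and every other cell has timer counter $0$ and trap counter $L$. The engine contains $2N$ relays that begin with a positive cell, and their mirror images. Their delays are chosen in Lemma~\ref{L-survive}.

Finally, the engine has four \emph{selectors}. For $p\in\{0,1\}$, the selector $y_p^+$ belongs to player~2. It has the constant action $\frac12$ and, for each positive cell, the action $Y_p$, where
\[Y_0=w+\frac{z_2+z_4+\cdots+z_L}{L},\qquad Y_1=w+\frac{z_1+z_3+\cdots+z_{L-1}+w/2}{L}.\]
Initially, both selectors use cell~$0$ of some relay that begins with a positive cell. The selectors $y_0^-,y_1^-$ are their mirror images. The engine has $O(K^4)$ actions.

\begin{lemma}\label{L-kappa}
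There is a positive vector $\kappa$, equal to $14$ at outputs and to $30$ at selectors, such that every action $a$ of the engine satisfies
\[M_a\kappa+|\cc_a|\;\le\;\Bigl(1-\frac1{16L}\Bigr)\kappa_{s(a)}.\]
\end{lemma}

\begin{proof}
Let $\kappa$ be $13+j/L$ at position $j$ of a trap, $15+j/L$ at position $j$ of a timer, $2^{j+1}$ at position $j$ of a clock, and $30$ at the selectors. A pass within a trap or a timer lowers $\kappa\le16$ by $1/L$. For the other actions of traps, timers and selectors, the left-hand side is $\lesssim12\frac12$, $\lesssim14\frac13$ and at most $28$, respectively. For the actions of a clock it is at most $\kappa_{s(a)}/2$. As $L\ge10$, these bounds suffice.
\end{proof}

Fix a schedule of length $N$, and extend it by steps in which both players move. In a given relay, let $T_g$ be the delay of cell $g$ and let $i_g$ be the owner of its timer. Put $t_0=0$, and let $t_g$ be the step in which player $i_g$ makes her $T_g$-th move after time $t_{g-1}$. Note that $t_g>t_{g-1}+K$, so $t_K>N$.

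\begin{lemma}\label{L-cell}
In every run, up to time $N$, cell $g$ of a relay is lit during at most one interval of time, which starts at $t_g$. If $g\ge1$, $t_g\le N$, cell $g-1$ is lit at time $t_{g-1}$, and player $i_{g-1}$ moves in $(t_{g-1},t_g]$, then cell $g$ is lit at time $t_g$. Furthermore, a positive cell has the following properties.
\begin{enumerate}
\item[(i)] While it is lit, its trap counter is congruent to $n_1(t)$ modulo $2$. The counter starts at $0$ or $1$ and grows by one with each move of player~1. The cell stays lit until the counter reaches $L$.
\item[(ii)] Before it is lit, each $z_j$ is $\approx0$ or $\approx-\frac14$. After it has been lit, each $z_j$ is $\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $g$, and assume by symmetry that cell $g$ is positive. Let $g\ge1$. The input $I$ is exactly $-1$ while cell $g-1$ is lit, and $0\lesssim I\lesssim\frac14$ at all other times. Until cell $g-1$ is lit, $u\gtrsim\frac13$ and $w\approx0$, so the timer stays at counter $0$ and the trap at counter $L$.

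Suppose that cell $g-1$ is lit at time $t_{g-1}$. Before each step in $(t_{g-1},t_g]$, player~2 has moved fewer than $T_g\le 2K$ times since $t_{g-1}$. Hence $I=-1$ and $u=-\frac23$, while $w\gtrsim-\frac14$. Each move of player~2 therefore advances the timer, which reaches $T_g$ at time $t_g$. Consider a move of player~1 in $(t_{g-1},t_g]$. The chain $z_2,\ldots,z_L$ has hold $-\frac14$ and release $z_1\approx0$, so all its states choose to hold. The two actions of $z_1$ have values exactly $\theta E'$ and $\theta E$, so $z_1$ passes if and only if $n_1$ is odd after the move. Thus, if player~1 moves in this interval, the cell is lit at time $t_g$, with a counter in $\{0,1\}$ of the right parity. Otherwise, the trap still has counter $L$ at time $t_g$.

While the cell is lit, $w=1>I+\frac13$, so the timer does not change. A move of player~1 makes $z_1$ pass. If $z_1$ was holding, its value was $\approx\frac54$, and the other states of the trap keep holding. If it was passing, its value was $\approx0$, and the chain advances. In both cases the counter grows by one. This argument also covers $g=0$.

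Suppose finally that the timer has counter $T_g$ and the trap has counter $L$, so that $u=w\approx0$. The timer does not change as long as $I=-1$, and afterwards $I\approx0$ for good. Hence $u\gtrsim0$ from now on, and the trap stays at counter $L$.
\end{proof}

Step $t$ is a \emph{pause} of player $i$ if she moves in step $t$ but in none of the next $K$ steps. A relay \emph{survives} a schedule if player $i_0$ moves in step~$1$ and, for every $1\le g\le K$, step $t_g$ is not a pause of player $i_g$. By Lemma~\ref{L-cell}, each cell $g$ of a surviving relay with $t_g\le N$ is lit at time $t_g$.

\begin{lemma}\label{L-survive}
The delays can be chosen so that every schedule of length $N$ is survived by some relay.
\end{lemma}

\begin{proof}
By symmetry, it is enough to consider schedules in which player~2 moves in step~$1$, and the $2N$ relays that begin with a positive cell. Choose their delays independently and uniformly at random. Fix a schedule and a relay. The pauses of a player lie in $\{1,\ldots,N\}$ and are more than $K$ steps apart, so each player has at most $N/K=K/4$ of them.

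Fix a pause $t$ of player $i$. Call $t$ a \emph{candidate} for $g\ge1$ if $i_g=i$ and $t$ is the $j$-th move of player $i$ after $t_{g-1}$, for some $K<j\le2K$. This event depends only on $T_1,\ldots,T_{g-1}$, so
\[\Pr[\,i_g=i\text{ and }t_g=t\,]\;=\;\tfrac1K\Pr[\,t\text{ is a candidate for }g\,].\]
If $t$ is a candidate for $g$, then player $i$ makes fewer than $K$ moves in $(t_g,t]$, so $t$ is not a candidate for any larger index. Summing over $g$, the pause $t$ is hit with probability at most $1/K$. The relay thus fails to survive with probability at most $2\cdot\frac K4\cdot\frac1K=\frac12$. All $2N$ relays fail with probability at most $4^{-N}$, and there are only $3^N$ schedules.
\end{proof}

We fix such delays from now on. The selectors summarize the state of the engine in four numbers. Let $Z=\frac14(y_0^++y_1^++y_0^-+y_1^-)$.

\begin{lemma}\label{L-signal}
Consider time $t\le N$ of any run of the engine. Let $p=n_1(t)\bmod2$ and $\Delta=y^+_{1-p}-y^+_p$. Then some cell is lit, $|Z|\le1$, and at least one of the following holds:
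\[\text{\rm(a)}\quad\Delta\ge\frac1{3L},\qquad\qquad\text{\rm(b)}\quad\Delta\ge-\mu\ \text{ and }\ Z\le-\frac15.\]
\end{lemma}

\begin{proof}
In a lit positive cell with trap counter $r$ we have $z_j\approx0$ for $j\le r$ and $z_j\approx1$ for $j>r$, except that $z_1\approx\frac54$ if $r=0$. Hence $Y_0,Y_1\in(1,2)$, and both decrease by $\gtrsim1/L$ when $r$ increases by $2$. Since $r\equiv p\pmod 2$, we also have $Y_{1-p}-Y_p\gtrsim\frac1{2L}$. In a positive cell that is not lit, $Y_0,Y_1\lesssim0$.

The trap counters of all lit positive cells have the same parity. So, when player~2 moves, $y_0^+$ and $y_1^+$ both choose lit cells with the least counter, or both choose $\frac12$ if no positive cell is lit. Lit cells with equal counters stop being lit together. At every time, therefore, the pair $y^+$ is either \emph{on}, meaning that both selectors use lit cells with the same counter, or \emph{off}, in which case $y_0^+\approx y_1^+\approx0$ or $y_0^+=y_1^+=\frac12$. The mirror image holds for $y^-$, and so $|Z|\le1$. If $y^+$ is on, then (a) holds. If $y^+$ is off and $y^-$ is on, then $\Delta\approx0$ and $Z\lesssim-\frac14$, so (b) holds.

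It remains to show that one of the pairs is always on. Take a surviving relay. Let $t'_0=0$, and for $g\ge1$ let $t'_g$ be the first move of player $i_g$ after $t_g$. The intervals $[t'_g,t'_{g+1})$, for $0\le g<K$, cover all times up to $N$. At any time $t\le N$ in $[t_g,t'_{g+1})$, player $i_{g+1}$, who owns the trap of cell $g$, has moved at most $2K$ times since $t_g$. Cell $g$ is thus lit, with counter at most $2K+1<L$. The selectors of its sign belong to player $i_g$. Throughout $[t'_g,t'_{g+1})$ they use lit cells whose counter is no larger than that of cell $g$, so they are on.
\end{proof}

\begin{theorem}\label{T-approx}
There is an absolute constant $c>0$ such that, for every $\gamma$ with $H\ge160$, there are a 2TBSG with discount factor $\gamma$ and $O(H^4)$ actions, and a non-optimal profile $\pi^0$, for which every run from $\pi^0$ satisfies
\[\|\vv_{\pi^t}-\vv^*\|\;\ge\;\tfrac1{30}\,\|\vv_{\pi^0}-\vv^*\|\qquad\text{for all }t\le cH^2.\]
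\end{theorem}

\begin{proof}
Let $K$ be the largest multiple of $4$ with $16L\le H$. Realize the engine by Lemma~\ref{L-scale}, using the gauge $\kappa$. By Lemma~\ref{L-kappa}, all values in the game lie in $[-1,1]$, so the initial error is at most~$2$. When $\theta=0$, the optimality equations of the engine are solved by giving value $0$ to the traps and clocks, $\pm\frac13$ to the timers and $\pm\frac12$ to the selectors. The fixed point of a uniform contraction depends continuously on its coefficients, so the optimal value of every output is $\approx0$. At each time $t\le N$ some cell is lit and has output $\pm1$. The error in the game is thus $\gtrsim\frac1{14}>\frac2{30}$.
\end{proof}

\section{Driving the engine with few actions}\label{S-power}

To gain a factor of $m$ we must use the engine many times. An action with a non-zero modified cost is eventually eliminated, so we remove all costs from the engine and supply them from outside.

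\begin{definition}[\bf Bays]
A \emph{bay} consists of a copy of the engine, two \emph{terminals} $U^+,U^-$, two \emph{routers} $R^+,R^-$, and any number of stages, defined below. The states $U^+,R^+$ belong to player~2, and $U^-,R^-$ to player~1. In the copy of the engine, each action $a$ is replaced by
\[M_a\vv+\frac{d_a+\cc_a}2\,U^++\frac{d_a-\cc_a}2\,U^-,\qquad\text{where } d_a=\kappa_{s(a)}-M_a\kappa\ge|\cc_a|.\]
Let $\tilde y_p^\pm$ be the copies of the selectors, let $\nu=\frac{15}{451}$, and put
\[F_p^\pm=\frac\nu4\bigl(2\tilde y_p^\pm+\tilde y_0^\mp+\tilde y_1^\mp\bigr),\qquad F=\frac{F_0^++F_1^+}2=\frac{F_0^-+F_1^-}2.\]
The terminal $U^\pm$ has the actions $F$ and $R^\pm$, and is \emph{connected} if it uses $R^\pm$. Each router has the action $F$ and one action for each stage. The \emph{core} of the bay consists of the copy of the engine and the terminals.
\end{definition}

\begin{definition}[\bf Stages]
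A \emph{stage} of \emph{scale} $\lambda$ consists of four chains of length $3$ and grade $\lambda\mu/4$. For $p\in\{0,1\}$ there is a min-chain with top $x_p^+$ and a max-chain with top $x_p^-$. The chain with top $x_p^\pm$ has hold $\pm2\lambda+F_p^\pm$ and release $(1-\mu)x^\pm_{1-p}$. The router $R^\pm$ \emph{selects} the stage by using the action $\frac12(x_0^\pm+x_1^\pm)\mp\lambda$.
\end{definition}

The hold actions of a stage and the two actions that select it are its \emph{priced} actions. Their costs are at least $\lambda$ in absolute value, and are positive for player~1 and negative for player~2. All other actions of a bay have cost $0$, and every state has such an action.

\begin{lemma}\label{L-gauge}
A bay has a gauge of rate $\rho=1-\mu/3$.
\end{lemma}

\begin{proof}
Let $\varphi$ be $1.001\kappa$ on the copy of the engine, $1$ at the terminals, $0.9995$ at the routers, and $0.999\,(1-(3-j)\mu/3)$ at position $j$ of a chain of a stage. By Lemma~\ref{L-kappa}, a copied action at state $s$ maps $\varphi$ to
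\[\kappa_s+0.001M_a\kappa\;\le\;\Bigl(1.001-\frac{0.001}{16L}\Bigr)\kappa_s\;\le\;\rho\,\varphi_s.\]
The forms $F$ and $F_p^\pm$ map $\varphi$ to $30.03\,\nu<0.9988$. This gives the required inequality for the hold actions, and it is also clear for the terminals and routers. For the pass action at position $j\in\{1,2,3\}$ it reads $1-(4-j)\mu/3\le(1-\mu/3)(1-(3-j)\mu/3)$, which is true.
\end{proof}

The next lemma shows that a stage drives the engine, and that the engine in turn stops the players from giving up the priced actions of the stage. It concerns a single profile, so we may allow the scale~$0$.

\begin{lemma}\label{L-drive}
Give one stage of a bay scale $1$ and all others scale $0$. Consider a profile in which the four tops of this stage hold, both routers select it, and at least one terminal is connected. Suppose that the copy of the engine plays the profile of time $t\le N$ of some run of the engine. Then:
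\begin{enumerate}
\item[(i)] The greedy actions in the copy are the same as in the engine, and $R^\pm=F\pm1$.
\item[(ii)] For a stage of scale $0$ whose tops hold, the actions that select it have value $F$.
\item[(iii)] If the terminal of player $i$ is connected, then in every stage whose tops hold, her chain with index $p=n_i(t)\bmod2$ has a release that is worse for her than its hold by more than $\mu/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the tops of a stage of scale $\lambda$ hold, the actions that select it have values $F\pm\lambda$. This gives (ii) and $R^\pm=F\pm1$. Let $\chi^\pm\in\{0,1\}$ indicate whether $U^\pm$ is connected, and put
\[A=\frac{U^++U^-}2=F+\frac{\chi^+-\chi^-}2,\qquad D=\frac{U^+-U^-}2=\frac{\chi^++\chi^-}2\in\{\tfrac12,1\}.\]
Let $\vv$ be the value vector of the engine at time $t$. At the vector $A\kappa+D\vv$, the copy of an action $a$ has value $A\kappa_{s(a)}+D(\cc_a+M_a\vv)$. Hence $A\kappa+D\vv$ is the value vector of the copy. As $D>0$, (i) follows.

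In particular, $\tilde y_p^\pm=30A+Dy_p^\pm$, so $F=\nu(30A+DZ)$. Since $\nu/(1-30\nu)=15$, we get
\[F=15\bigl(15(\chi^+-\chi^-)+DZ\bigr),\qquad\text{and so}\quad|F|\le240.\]
We prove (iii) for $i=1$, so that $\chi^-=1$. Let $\Delta$ be as in Lemma~\ref{L-signal}. In a stage of scale $\lambda\in\{0,1\}$ whose tops hold, $x^+_{1-p}=2\lambda+F+\nu D\Delta/4$ and $x^+_p=2\lambda+F-\nu D\Delta/4$. The release of chain $p$ minus its hold is therefore
\[(1-\mu)x^+_{1-p}-x^+_p\;=\;\frac{(2-\mu)\nu D}4\,\Delta-\mu(2\lambda+F).\]
The coefficient of $\Delta$ lies between $\frac1{200}$ and $\frac1{50}$. In case (a) of Lemma~\ref{L-signal}, the difference is at least $\frac1{600L}-242\mu>\mu/2$. In case (b) we have $F\le-3$, whether or not $U^+$ is connected, and the difference is at least $\mu-\mu/50>\mu/2$.
\end{proof}

\section{The lower bound}\label{S-lower}

We now use $J$ stages of rapidly decreasing scales, each of which lasts for at least $N$ steps. After those steps we lose control of the bay that contains the stage. We therefore use several bays in rotation, and let the error of the current stage push the idle bays back to their initial profiles. The sign of this error is unknown, and the mechanism has to work with either sign.

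Each state of a bay, other than a router, has a \emph{home} action. It is the initial action in the copy of the engine, $F$ at a terminal, and the hold action in a stage. Give the non-home actions of the core distinct \emph{levels} $1,\ldots,\Lambda-12$, where $\Lambda=O(K^4)$. Give the twelve pass actions of a stage the levels $\Lambda-11,\ldots,\Lambda$, in the same way in every stage, so that within a chain higher positions have smaller levels.

The \emph{base network} is a disjoint union of $q=\Lambda+2$ bays, containing $J\ge q$ stages in total. Stage $k\in\{1,\ldots,J\}$ lies in bay $k\bmod q$ and has scale $\lambda_k=\eta^{3k}$, where $\eta>0$ is small. For a profile $\pi$, let $\uu^{k,\pi}$ be its value vector when stage $k$ is given scale $1$ and all other stages scale $0$. These finitely many vectors do not depend on $\eta$, and $\uu^{k,\pi}\ne\zz$ if $\pi$ uses a priced action of stage $k$.

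For $i\in\{1,2\}$, let $\xi_i^0$ be the linear form that sums, over all stages, position $2$ minus position $3$ of the chain of player $i$ with index $0$. A small generic perturbation of $\xi_i^0$ gives a linear form $\xi_i$ that vanishes on no non-zero $\uu^{k,\pi}$, and that has the sign of $\xi^0_i$ on every $\uu^{k,\pi}$ with $\xi_i^0(\uu^{k,\pi})\ne0$.

\begin{definition}[\bf The final network]
Let $\delta>0$ be small. Put $\varepsilon_a=\delta^j$ if $a$ has level $j$, and $\varepsilon_a=0$ for home actions and actions of routers. Let $X_i=\eta\,\xi_i(\vv)$. Add to the base network a state $W_i$ of player $i$, with the actions $+X_i$ and $-X_i$. Replace every other action $a$ of player $i$ by two copies, obtained by adding to it the \emph{extra terms}
\[\eta\bigl(\pm(1-\varepsilon_a)X_i-W_i\bigr).\]
In the initial profile all home actions are used, the routers select the first stage of their bay, and all signs are~$+$.
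\end{definition}

We fix $\delta$ sufficiently small, and then $\eta\le\delta^{\Lambda+1}$ sufficiently small. Until Theorem~\ref{T-main}, asymptotic notation hides constants that may depend on everything except $\delta$ and $\eta$. We also use $\pi$ for the profile of the base network obtained by forgetting signs. The \emph{base value} of an action is its value without the extra term.

A profile is \emph{coherent} if each player uses the same sign at all her states. In a coherent profile, the extra term of an action $a$ that is in use equals $-\eta\varepsilon_aW_i$. In particular, it vanishes for home actions and at routers. Suppose that player $i$ moves while $X_i\ne0$. She then chooses the same sign everywhere, so coherence is preserved. She also compares actions by their base values, after charging each action $a$ a \emph{handicap} of $\eta\varepsilon_a|X_i|$.

A coherent profile $\pi$ is in \emph{phase} $k$ if it uses a priced action of stage $k$ and none of an earlier stage. The coefficients that we added are $O(\eta)$, so on the states of the base network
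\begin{equation}\label{E-lead}
\vv_\pi=\lambda_k\bigl(\uu^{k,\pi}+O(\eta)\bigr).
\end{equation}
Hence $|W_i|=|X_i|=\Theta(\eta\lambda_k)$. Writing $\omega=\eta^2\lambda_k$, the handicap of an action of level $j$ is $\Theta(\delta^j\omega)$. A step from $\pi$ never chooses a priced action of an earlier stage, since such an action costs its owner at least $\lambda_{k-1}$, while all values are $O(\lambda_k)$. Phases therefore never go back. Among the remaining actions, \eqref{E-lead} shows that every strict preference at $\uu^{k,\pi}$ also holds at $\vv_\pi$.

In phase $k$, the stages $k,k+1,\ldots,J$ are \emph{pending}. A bay is \emph{$j$-clean} if no action of level at most $j$ is used in its core or in its pending stages. It is \emph{ready} if it is $\Lambda$-clean and both routers select its first pending stage, if it has one. Home actions of a core have no cost and refer only to that core. Thus, \emph{if a core uses only home actions, all its values are exactly $0$.}

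\begin{lemma}\label{L-phase}
Suppose that the bay of stage $k$ is ready when phase $k$ begins. Then:
\begin{enumerate}
\item[(i)] The phase does not end before each player has moved three times. The sign of $X_i$ is the same before the first and before the second move of player $i$ in the phase.
\item[(ii)] The phase lasts for at least $N$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note the following property of a chain of a pending stage.
\begin{quote}
$(*)$\quad If some position below $j$ holds and the owner moves, then position $j$ holds after the move.
\end{quote}
Indeed, passing leads to a hold action that is worse by at least one grade. At most one other pass action lies on the way. It has a larger level, so its extra term is smaller in absolute value than the handicap of passing at position~$j$.

By $(*)$, after $r\le2$ moves of player $i$, all positions above $r$ in her chains in the pending stages of the bay hold. She thus uses a priced action of stage $k$ at least until her third move. For $r\le1$, stage $k$ contributes $\mu/4$ to $\xi_i^0(\uu^{k,\pi})$ if $i=1$, and $-\mu/4$ if $i=2$. Later stages of the bay contribute $0$, as positions $2$ and $3$ hold and the scale is $0$. Earlier stages contribute $0$, as their tops pass. On the other bays $\uu^{k,\pi}$ vanishes. The choice of $\xi_i$ and \eqref{E-lead} now give (i).

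Before the first step of the phase, the core has value $0$ and $R^\pm=\pm\lambda_k$. All actions in the copy of the engine have base value $0$, so the handicaps keep the copy at its initial profile during this step. The routers keep selecting stage $k$, and each player who moves connects her terminal. We claim that after $t\le N$ further steps:
\begin{itemize}
\item the copy of the engine plays the profile of time $t$ of a run whose schedule is given by these steps;
\item the routers select stage $k$, and each player who has moved in the phase has a connected terminal;
\item all tops in the pending stages of the bay hold.
\end{itemize}
This is true for $t=0$. If it is true up to $t$, then the profile is in phase $k$ and Lemma~\ref{L-drive} applies to $\uu^{k,\pi}$. Parts (i) and (ii) of that lemma give the first two claims for $t+1$. By part (iii) and $(*)$, each move of a player, other than her first, makes all positions hold in one of her two chains in each pending stage of the bay. The index of this chain alternates from move to move. Hence a chain undergoes at most two moves of its owner between times at which all its positions hold. By $(*)$, its top keeps holding. This proves the claim, and (ii) follows.
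\end{proof}

\begin{lemma}\label{L-reset}
Suppose that the bay of stage $k$ is ready when phase $k$ begins, and that another bay is $j$-clean at that time. When the phase ends, this other bay is $(j+1)$-clean if $j<\Lambda$, and ready if $j=\Lambda$.
\end{lemma}

\begin{proof}
Let $V$ consist of the core, the routers and the pending stages of the other bay. Apart from extra terms, the actions used in $V$, and all actions of states of $V$ other than routers, refer only to $V$. Their costs are $O(\lambda_{k+1})=O(\delta^{\Lambda+1}\omega)$. When the bay is $j$-clean, the extra terms in use in $V$ are $O(\delta^{j+1}\omega)$. By Lemma~\ref{L-gauge}, so are all values in $V$. An action of level at most $j$ has handicap $\Omega(\delta^j\omega)$, and thus loses to the home action. So, for every $j$, each step of the phase preserves $j$-cleanness.

Suppose that $j<\Lambda$. The actions of level $j+1$ belong to one player, say player~1. Consider her second move in the phase. By Lemma~\ref{L-phase}(i), we have $W_1=-|X_1|$ before this move. Let $a$ be an action of level $j+1$ at a state $s\in V$, and let $\alpha=\eta\delta^{j+1}|X_1|=\Theta(\delta^{j+1}\omega)$ be its handicap. If $a$ is in use, its extra term is also $\alpha$.

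If $a$ lies in the core, it is the only action of its level in $V$. If it lies in a stage, then the core uses only home actions. In that case we replace $V$ by the core and this stage, and $a$ is again the only action of its level. If $a$ is not in use, all values in $V$ are $O(\delta\alpha)$, and $a$ loses to the home action. If $a$ is in use, the values in $V$ are $\alpha\psi+O(\delta\alpha)$, where $\psi$ is as in Lemma~\ref{L-max}. The base value of $a$ plus its handicap is then $\alpha\psi_s+O(\delta\alpha)$, while the home action has base value at most $\rho\alpha\psi_s+O(\delta\alpha)$. Again $a$ loses. After this move the bay is $(j+1)$-clean, and it remains so.

Suppose that $j=\Lambda$. The core has value $0$ throughout the phase, so the actions that select a pending stage $k'$ have base values exactly $\pm\lambda_{k'}$. Whenever the owner of a router moves, it selects the first pending stage. Both players move during the phase, so the bay ends up ready.
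\end{proof}

\begin{theorem}\label{T-main}
There are absolute constants $c,C>0$ with the following property. For every $\gamma$ with $H=\frac1{1-\gamma}\ge C$ and every $m\ge CH^8$, there are a 2TBSG with discount factor $\gamma$ and at most $m$ actions, and a profile $\pi^0$, such that no run from $\pi^0$ reaches an optimal profile in fewer than $c\,mH^2$ greedy steps.
\end{theorem}

\begin{proof}
Let $K$ be the largest multiple of $4$ with $3\cdot10^6L<H$. Then $K=\Theta(H)$ and $\rho=1-\mu/3<\gamma$. The final network has $O(qK^4)+52J=O(K^8)+52J$ actions, so we can take $J=\Omega(m)$ with $J\ge q$.

If the extra terms and the forms $X_i$ are replaced by $0$, the coefficients of the final network do not depend on $\delta$ or $\eta$, and have a gauge of rate $\rho$ by Lemma~\ref{L-gauge}. The actual coefficients differ from these by $O(\eta)$. By Lemma~\ref{L-signed}, the network is realized by a 2TBSG with discount factor $\gamma$. A profile without priced actions has value vector $\zz$ and is greedy for it, so $\vv^*=\zz$. By \eqref{E-lead}, no profile that belongs to a phase is optimal.

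Consider any run from the initial profile. Phase~$1$ begins with all bays ready. Suppose that each of the phases $1,\ldots,k$, where $k<J$, began with its bay ready, and that phase $k$ ends. The bay of stage $k+1$ has been idle either since the start, when it was ready, or for the last $q-1=\Lambda+1$ phases, before which it was trivially $0$-clean. By Lemma~\ref{L-reset} it is now ready. In particular, it uses priced actions of stage $k+1$, so phase $k+1$ begins. By induction and Lemma~\ref{L-phase}(ii), the run cannot reach an optimal profile in fewer than $JN=\Omega(mH^2)$ steps.
\end{proof}

\section{A nearly optimal schedule}\label{S-upper}

We return to ordinary games. Let $\cc^*_a=\cc_a+\gamma P_a\vv^*-\vv^*_{s(a)}$ be the modified costs with respect to $\vv^*$. They are non-negative for player~1 and non-positive for player~2. Let $\Phi(\pi)=\max_{a\in\pi}|\cc^*_a|$, and let $\vv^\sigma$ be the value vector of $\sigma$ against an optimal counter strategy. Since $\vv_\pi-\vv^*=(I-\gamma P_\pi)^{-1}\cc^*_\pi$, every profile $\pi=(\sigma,\tau)$ satisfies
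\begin{equation}\label{E-phi}
\|\vv_\pi-\vv^*\|\le H\Phi(\pi),\qquad\vv^*\le\vv^\sigma\le\vv^*+H\Phi(\pi)\,\ee.
\end{equation}
Conversely, if $a$ belongs to $\pi$ or is greedy for $\vv_\pi$, then $|\cc^*_a|\le2\|\vv_\pi-\vv^*\|$.

A \emph{round} consists of $\lceil H\ln(10H^3)\rceil$ steps of player~2, followed by one step of player~1. Call $\pi=(\sigma,\tau)$ \emph{$\Gamma$-good} if $\vv^\sigma\le\vv^*+\Gamma\ee$ and $\Phi(\pi)\le4\Gamma$.

\begin{lemma}\label{L-round}
A round takes a $\Gamma$-good profile to a $(1-\frac1{2H})\Gamma$-good profile.
\end{lemma}

\begin{proof}
By \eqref{E-phi}, $\|\vv^\sigma-\vv_\pi\|\le5H\Gamma$. Player~2 runs Howard's algorithm on the MDP defined by $\sigma$. The value vector $\vv$ that she reaches thus satisfies $\vv^\sigma-\alpha\ee\le\vv\le\vv^\sigma$, where $\alpha=\Gamma/(2H^2)$. In particular, $\|\vv-\vv^*\|\le\Gamma$. The profile $\pi'=(\sigma',\tau')$ at the end of the round therefore has $\Phi(\pi')\le2\Gamma\le4(1-\frac1{2H})\Gamma$.

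Let $\TT'$ be the operator $\TT$ with player~1 restricted to $\sigma'$. As $\TT'\vv=\TT\vv$, we have
\[\TT'\vv^\sigma\;\le\;\TT\vv^\sigma+\gamma\alpha\ee\;\le\;\vv^\sigma+\gamma\alpha\ee.\]
Iterating gives $\vv^{\sigma'}\le\vv^\sigma+\gamma H\alpha\ee$. Applying $\TT'$ once more,
\[\vv^{\sigma'}\;\le\;\TT\vv^\sigma+(\gamma+\gamma^2H)\alpha\ee\;\le\;\vv^*+(\gamma\Gamma+H\alpha)\ee\;=\;\vv^*+\bigl(1-\tfrac1{2H}\bigr)\Gamma\ee.\qedhere\]
\end{proof}

\begin{theorem}\label{T-upper}
On every 2TBSG with $H\ge2$, and from every profile, repeated rounds reach an optimal profile within $O(mH^2\log^2H)$ greedy steps. They reduce $\|\vv_\pi-\vv^*\|$ by any given constant factor within $O(H^2\log^2H)$ steps.
\end{theorem}

\begin{proof}
By \eqref{E-phi}, every profile $\pi$ is $H\Phi(\pi)$-good. By Lemma~\ref{L-round}, $k$ rounds take it to a profile $\pi'$ with $\Phi(\pi')\le4He^{-k/(2H)}\Phi(\pi)$. Each block of $\lceil2H\ln(8H)\rceil$ rounds thus at least halves $\Phi$. As $\Phi$ takes at most $m$ positive values, it is $0$ after $m$ blocks, and the profile is then optimal. The second claim follows from $\|\vv_{\pi'}-\vv^*\|\le8H^2e^{-k/(2H)}\|\vv_\pi-\vv^*\|$.
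\end{proof}

For fixed $\gamma$, this is $O(m)$ steps. Completing the inner loop can be much more expensive.

\begin{proposition}\label{P-exact}
For every $0<\gamma<1$ and $r\ge1$ there are a 2TBSG with discount factor $\gamma$ and $8r+1$ actions, and an initial profile, on which strategy iteration takes at least $2r^2$ greedy steps when each counter strategy is computed by Howard's algorithm starting from the previous one.
\end{proposition}

\begin{proof}
Take a clock of player~1 of length $2r$, with the forms $E,E'$ of Section~\ref{S-engine}. Add two max-chains of length $r$, one with hold $E$ and release $E'$, and one with hold $E'$ and release $E$. Use a small grade, and start all counters at $0$. The network is acyclic, so it has a gauge of any positive rate, and Lemma~\ref{L-scale} applies. Player~1 makes $2r$ improving moves, each of which reverses the sign of $E-E'$. In an optimal counter strategy, the max-chain whose release exceeds its hold has counter $r$, and the other has counter $0$. By Lemma~\ref{L-chain}, each counter strategy takes $r$ steps to compute.
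\end{proof}

\section{Concluding remarks}\label{S-concl}

For large $H$ and $m\ge CH^8$, the worst case number of greedy steps needed to solve a 2TBSG under the best possible schedule is $mH^2$, up to a factor of $O(\log^2H)$. For MDPs, $O(mH\log H)$ steps suffice. It would be interesting to close the logarithmic gap, and to find how small $m$ can be before the separation disappears. We made no attempt to optimize the exponent $8$, the constants, or the bit length of the numbers used.

Our lower bounds concern runs from a prescribed profile in which every switch is greedy for the exact values of the current profile. They do not apply to algorithms that restart the inner loop from another strategy, that switch only some of a player's states, or that perform value iteration between evaluations, such as those of Winnicki and Srikant \cite{WiSr23} and of Badger, Huang and Petrik \cite{BHP26}. They show that some such departure is necessary in order to match the one-player bound. We do not know whether the freedom to choose which states switch is already enough.

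\end{document}
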